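# A sharp memory threshold for constrained residual reinforcement learning on linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained residual reinforcement learning confines an agent to a tube around the command of a base controller. The half-width of the tube is a fraction $\beta$ of either the present command or its peak. We interpolate between these choices by forgetting the peak at a rate $\sigma>0$, and ask which fractions some base controller can tolerate against every agent. The plant is known, linear, minimal and strictly proper, with one input and one output. Base controllers are deterministic output feedbacks with positive, arbitrarily small latency. Let $p$ and $z$ be the largest real parts of the right half-plane poles and zeros, each taken as zero if there are none. We prove that every $\beta<1$ can be tolerated if and only if $\sigma>\sqrt{pz}$. Above this rate a linear periodic controller suffices. At or below it, the tolerable fraction is bounded away from one even for nonlinear controllers. If the closed right half-plane contains exactly one pole and one zero, with $0<p<z$, the supremal fraction equals $1-p/z$ for all $\sigma\le\sqrt{pz}$ and then jumps to $1$.

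**Index Terms:** mechatronics, residual reinforcement learning, nonminimum-phase systems, periodic control, fundamental limitations.

## I. Introduction

Mechatronic systems that learn during operation must survive what the learner tries. Residual reinforcement learning addresses this by keeping a conventional controller in the loop and letting the agent add a correction [2], [3]. Staessens, Lefebvre and Crevecoeur [1] confine the correction to a tube and call the result constrained residual reinforcement learning (CRRL). They compare a relative tube, proportional to the present base command, with an absolute tube, which their experiments size as a percentage of the peak command. They observe that the relative tube closes whenever the command passes through zero, and they propose adaptive constraints as future work.

Recent designs restrict the agent with a Lyapunov shield [4], an input-to-state stability budget [5] or an authority gate [6]. Like [1], they start from a given base controller. They do not determine how much authority the best base controller could allow.

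Robust control offers partial answers. An agent that holds a constant position in the relative tube is an uncertain gain. Linear time-invariant (LTI) controllers tolerate only a bounded range of such gains when the plant has both a pole and a zero in the open right half-plane [7], [8]. Periodic controllers can remove this restriction for constant gains [9], [10], and they can follow rapidly varying parameters of minimum-phase plants [11]. We also recall work of Vale and Miller on large gain ranges with a bounded rate of variation, which we could not consult. An exploring agent obeys no rate bound. At the other extreme, linear time-varying control has no advantage against unstructured dynamic uncertainty [12].

In this paper we ask how long the tube may remember the base command. A slowly fading peak keeps the tube open at zero crossings. It also lets the agent keep acting after the base controller has stopped. We find the exact forgetting rate at which this begins to limit safety. The contributions, all for known single-input single-output linear plants, are:

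- A necessary and sufficient condition, $\sigma>\sqrt{pz}$, for every fraction below one to be tolerable. It covers complex and repeated poles and zeros, and the critical rate itself.
- The exact supremal fraction at every forgetting rate, for plants whose only closed right half-plane pole and zero satisfy $0<p<z$. It takes just two values.
- As a special case, a linear periodic controller for any prescribed compact range of positive gains, with no bound on how fast the gain varies.

We know of no earlier version of the first two results. Several ingredients are borrowed. The fading peak resembles the normalizing signals of robust adaptive control [13]. The controllers use alternating phases [11], [14], a disturbance observer [15] and zooming [16]. The impossibility proofs hide motion in the zero dynamics, as in [17].

## II. Methodology

### A. Plant and base controller

Consider a minimal single-input single-output plant

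$$\dot x=Ax+Bu,\qquad y=Cx+w_2, \tag{1}$$

with transfer function $P(s)=C(sI-A)^{-1}B$ and sensor noise $w_2$. Put

$$p=\max\big(\{0\}\cup\{\operatorname{Re}\lambda:\lambda\text{ a pole}\}\big),\qquad z=\max\big(\{0\}\cup\{\operatorname{Re}\zeta:\zeta\text{ a finite zero}\}\big).$$

A *base controller* is any deterministic map from $y$ to a locally bounded, right-continuous command $v$ that has some latency $h>0$. This means that $v$ on $[0,t]$ depends on $y$ only through its values on $[0,t-h]$. The controller may be nonlinear and time-varying, may have unlimited memory, and may know the parameters $\beta,\sigma,m_0$ introduced below. Its latency may be arbitrarily small and serves to make the loop well posed.

### B. Constrained residual reinforcement learning with memory

As in the worst-case analysis of [1], the agent's output is an arbitrary measurable signal with $|\pi(t)|\le1$.

*1) Absolute and relative CRRL:* The architectures of [1] are $u=v+\beta_a\pi$ and $u=v(1+\beta_r\pi)$.

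*2) Fading CRRL:* For $\sigma>0$ and an initial value $m_0\ge0$, define the fading peak

$$m(t)=\max\Big\{m_0e^{-\sigma t},\ \sup_{0\le s\le t}e^{-\sigma(t-s)}|v(s)|\Big\}. \tag{2}$$

With $0\le\beta<1$ and a load disturbance $w_1$, the plant input is

$$u=v+\beta m\pi+w_1. \tag{3}$$

The signal $m$ is right-continuous, $|v|\le m$, and $e^{\sigma t}m(t)$ is nondecreasing. Formally, $\sigma=\infty$ gives the relative tube. The value $\sigma=0$ gives an absolute tube as long as $|v|$ stays below $m_0$.

*3) Safety:* A base controller is *safe* for $(\beta,\sigma)$ if there are $c,\alpha>0$ such that

$$|x(t)|+m(t)\le ce^{-\alpha t}\big(|x(0)|+m_0\big)+c\nu,\qquad t\ge0, \tag{4}$$

for all $x(0)$, $m_0$, $\pi$, $\nu\ge0$ and all measurable disturbances with $|w_1|,|w_2|\le\nu$. Let $\beta^*(\sigma)$ be the supremum of the $\beta<1$ for which a safe base controller exists.

### C. Closed-loop guarantees and their limits

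**Theorem 1.** *For the system (1)–(3), $\beta^*(\sigma)=1$ if and only if $\sigma>\sqrt{pz}$. More precisely:*

*(a) If $\sigma>\sqrt{pz}$, then for every $\beta<1$ there is a safe linear periodic base controller.*

*(b) If $pz>0$, there is a $\beta_0<1$, depending only on the plant, with the following property. Let $0<\sigma\le\sqrt{pz}$, $\beta_0\le\beta<1$ and $m_0>0$. For every base controller there are $x(0)$ and $\pi$ such that $|x|+|v|$ is unbounded, even with $w_1=w_2=0$.*

Part (a) is proved in Appendix A and part (b) in Appendix B.

**Theorem 2.** *Let $P(s)=\frac{s-z}{s-p}P_0(s)$, where $0<p<z$ and all poles and finite zeros of the strictly proper $P_0$ lie in the open left half-plane. Then*

$$\beta^*(\sigma)=\begin{cases}1-p/z,&0<\sigma\le\sqrt{pz},\\[2pt] 1,&\sigma>\sqrt{pz}.\end{cases} \tag{5}$$

*The conclusion of Theorem 1(b) holds for every $\beta\in(1-p/z,1)$.*

The proof is in Appendix C.

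The relative tube is contained in every fading tube with the same $\beta$. Theorem 1(a) therefore gives the following.

**Corollary 1.** *For every plant (1) and every $\beta_r<1$, some linear periodic base controller makes relative CRRL satisfy $|x(t)|+|v(t)|\le ce^{-\alpha t}|x(0)|+c\nu$ against all agents.*

After rescaling the controller, this covers every measurable input gain with values in a prescribed compact subinterval of $(0,\infty)$.

## III. Results and Discussion

This section interprets the theorems on a model. No experiments were performed.

### A. A self-sensing magnetic bearing

A magnetic bearing that measures only its coil current has an unstable pole and a larger unstable zero [18]. A normalized linear model, with position $q$, current $i$ and voltage $u$, is

$$\ddot q=4q+2i,\qquad \frac{di}{dt}=-\tfrac13 i-2\dot q+u,\qquad y=i .$$

Its transfer function is

$$P(s)=\frac{s-2}{s-1}\cdot\frac{s+2}{s^2+\frac43s+\frac43},$$

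so Theorem 2 applies with $p=1$ and $z=2$.

For the plants of Theorem 2, the infimal $H_\infty$ norm of the complementary sensitivity is $(z+p)/(z-p)$. The supremal ratio of constant gains stabilized by one LTI controller is $(z/p)^2$ [8, Ch. 11]. The table compares these classical values with (5).

| Base controller and constraint | Supremal fraction | Bearing |
|---|---|---|
| LTI, certified by $H_\infty$ small gain | $(z-p)/(z+p)$ | $1/3$ |
| LTI, relative tube, constant $\pi$ only | $(z^2-p^2)/(z^2+p^2)$ | $3/5$ |
| Any, fading tube, $\sigma\le\sqrt{pz}$ | $1-p/z$ | $1/2$ |
| Linear periodic, $\sigma>\sqrt{pz}$ or relative tube | $1$ | $1$ |

At $\sigma=1.41$, no base controller for this bearing tolerates a 51% tube. At $\sigma=1.42$, a linear one tolerates a 99% tube.

### B. The effect of memory

*1) Origin of the geometric mean:* The controller of Theorem 1(a) alternates between silence and action. During a silence of length $T_1$, the tube closes and the estimation error falls like $e^{-\sigma T_1}$, while the state grows like $e^{pT_1}$. During an action of length $T_2$, the state falls like $e^{-\sigma T_2}$, while the estimation error grows like $e^{zT_2}$. Both shrink over a long cycle when

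$$p/\sigma<T_2/T_1<\sigma/z.$$

This is possible exactly when $\sigma^2>pz$. Theorem 1(b) shows that no other strategy lowers the threshold.

*2) The value of a tube that closes:* The closing of the relative tube restricts what the agent can correct. It also lets the base controller silence the agent and observe the plant undisturbed. Theorem 1 shows that a memory time $1/\sigma$ shorter than $1/\sqrt{pz}$ retains this benefit. If $p=0$ or $z=0$, as for a rigid drive, every finite memory time does.

*3) Scope:* The constructions use an exact model. Their transient and noise gains can be very large, particularly near the threshold. The destabilizing signals depend on time and on the base controller, and we do not claim that a particular learning algorithm would find them.

## IV. Conclusions and Future Work

We placed the absolute and relative tubes of CRRL at the ends of one family, indexed by a forgetting rate. For known single-input single-output linear plants, every fraction below one is tolerable exactly when this rate exceeds $\sqrt{pz}$. For the plants of Theorem 2, the optimal fraction is constant on each side of the threshold.

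The exact subcritical value remains open for other plants, including those with $z<p$. Further questions concern the best transient bound near the threshold, multivariable plants and nonlinear mechanisms.

## Appendix A: Proof of Theorem 1(a)

### 1) The controller

Let $\ell$ be the relative degree. In normal form [19, Ch. 4], $x=(\eta,\chi)$ with $\chi_1=Cx$ and

$$\dot\eta=Z\eta+G\chi,\qquad \dot\chi_i=\chi_{i+1}\ (i<\ell),\qquad \dot\chi_\ell=g(u+H\eta+J\chi). \tag{6}$$

Here $g\ne0$, and the eigenvalues of $Z$ are the zeros of $P$. If there are no zeros, $\eta$ is absent. The pair $(H,Z)$ is observable, since an unobservable eigenvector $\eta$ would give the unobservable eigenvector $(\eta,0)$ of $A$.

Choose $F=(F_\eta,F_\chi)$ and $L$ so that all eigenvalues of $A+BF$ and $Z-LH$ have real part below $-\sigma$. Fix $p'>p$ and $z'>z$ with $p'z'<\sigma^2$.

Let $\varphi_h\ge0$ be smooth, supported in $[h,2h]$, with integral one. For $t\ge2h$ write $f_h=\varphi_h*f$. Derivatives of $f_h$ are obtained by differentiating the kernel. Define

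$$\hat\chi=\big(y_h,\dot y_h,\dots,y_h^{(\ell-1)}\big),\qquad \hat d=g^{-1}y_h^{(\ell)}-H\hat\eta-J\hat\chi-v_h. \tag{7}$$

Set $v=0$ and $\hat\eta=0$ until time $2h$. Then repeat the following two phases, on intervals that are closed on the left:

$$\begin{aligned}
&\text{silent, length }T_1:&& v=0, && \dot{\hat\eta}=Z\hat\eta+G\hat\chi+L\hat d,\\
&\text{active, length }T_2:&& v=F_\eta\hat\eta+F_\chi\hat\chi-\hat d, && \dot{\hat\eta}=Z\hat\eta+G\hat\chi .
\end{aligned}$$

This controller is linear and periodic, with latency $h$. We choose $T_1$ and $T_2$ first and $h$ last. We require $2h\le T_1$ and $\beta e^{2\sigma h}\le\beta':=(1+\beta)/2$.

### 2) Error equations

The constants $c_1,c_2$ below are independent of $T_1,T_2,h$, and $c_1$ may increase from line to line. The symbol $O(\nu)$ denotes a term bounded by $\nu$ times a constant that may depend on all design parameters, but not on the solution or the cycle.

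Put $d=u-v$ and $\tilde\eta=\eta_h-\hat\eta$. Since $e^{\sigma t}m$ is nondecreasing,

$$|d_h(t)|\le\beta'm(t)+\nu. \tag{8}$$

The filtered state $x_h$ satisfies (6) with input $v_h+d_h$. Hence

$$\hat\chi=\chi_h+O(\nu),\qquad \hat d=d_h+H\tilde\eta+O(\nu). \tag{9}$$

With $K=F_\eta+H$, this gives

$$\begin{aligned}
&\text{silent:}&& \dot{\tilde\eta}=(Z-LH)\tilde\eta-Ld_h+O(\nu),\\
&\text{active:}&& \dot{\tilde\eta}=Z\tilde\eta+O(\nu),\qquad v=Fx_h-d_h-K\tilde\eta+O(\nu).
\end{aligned} \tag{10}$$

### 3) One cycle

Shift time so that a cycle starts at $0$. Let $S$ be the value of $|x|+|\tilde\eta|+m$ at that time, and let $\Omega<\infty$ be the supremum of $|x|+m$ over the cycle.

In the silent phase, (2), (8) and (10) give

$$m\le Se^{-\sigma t},\qquad |x|\le c_1Se^{p't}+O(\nu),\qquad |\tilde\eta|\le c_1Se^{-\sigma t}+O(\nu).$$

In the active phase put $\tau=t-T_1$ and

$$b(\tau)=e^{p'T_1-\sigma\tau}+e^{-\sigma T_1+z'\tau}.$$

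Then $|\tilde\eta|\le c_1Se^{-\sigma T_1+z'\tau}+O(\nu)$, and

$$\dot x=(A+BF)x-BK\tilde\eta+BF(x_h-x)+B(d-d_h)+O(\nu).$$

Throughout the cycle $|\dot x|\le c_1(\Omega+\nu)$, so $|x_h-x|\le c_1h(\Omega+\nu)$ in the active phase. Moreover,

$$\Big|\int_{T_1}^t(d-d_h)\Big|=\Big|\int\varphi_h(s)\Big(\int_{t-s}^td-\int_{T_1-s}^{T_1}d\Big)ds\Big|\le4h(\Omega+\nu).$$

Apply variation of constants, integrating the term $d-d_h$ by parts. The result is

$$|x|\le c_1\big(Sb(\tau)+h\Omega\big)+O(\nu).$$

By (8) and (10), $|v|\le\beta'm+E$, where $E$ is $c_1(Sb+h\Omega)$ plus a constant multiple of $\nu$. Both $e^{\sigma t}m$ and $e^{\sigma t}E$ are nondecreasing. Therefore (2) gives

$$m(t)\le\max\{Se^{-\sigma t},\ \beta'm(t)+E(t)\}.$$

Since $\beta'<1$ and $e^{-\sigma t}\le b(\tau)$, we obtain

$$|x|+|\tilde\eta|+m\le c_2\big(Sb(\tau)+h\Omega\big)+O(\nu). \tag{11}$$

This also holds at $\tau=T_2$, because $v=0$ there and so $m$ does not jump.

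### 4) Choice of parameters

Fix a ratio $T_2/T_1\in(p'/\sigma,\sigma/z')$ and take $T_1$ so large that $c_2b(T_2)\le1/4$. Let $b_{\max}$ be the maximum of $b$ on $[0,T_2]$. We may assume that $c_2$ was chosen large enough to cover the silent phase too, so that

$$\Omega\le c_2(Sb_{\max}+h\Omega)+O(\nu).$$

Take $h$ so small that $c_2h\le1/2$ and $2c_2^2b_{\max}h\le1/4$. Then $\Omega\le2c_2b_{\max}S+O(\nu)$. By (11), the next cycle starts with $S^+\le S/2+O(\nu)$. The first value of $S$ is at most a constant times $|x(0)|+m_0+\nu$. Iteration proves (4). ∎

## Appendix B: Proof of Theorem 1(b)

### 1) Hidden motions

Fix a base controller and $m_0>0$, and set $w_1=w_2=0$. Write $R=\beta m$. A *run* on an interval $[0,t]$ is a closed-loop solution with $|u-v|\le R$ almost everywhere. It is produced by the agent $\pi=(u-v)/R$. By latency, a run on $[0,t]$ determines $v$ and $R$ up to time $t+h$, so runs can be built forward step by step.

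In the impossibility proofs, the forgetting rate enters only through the monotonicity of $e^{\sigma t}R(t)$. This property persists when $\sigma$ is increased. **In these proofs we therefore write $\sigma=\sqrt{pz}$.**

Choose a pole $\lambda$ and a zero $\zeta$ with real parts $p$ and $z$. By minimality, $\zeta$ is not an eigenvalue of $A$, and there is a row vector $\omega$ with $\omega A=\lambda\omega$ and $\omega B=1$. The coordinate $\xi=\omega x$ satisfies

$$\dot\xi=\lambda\xi+u. \tag{12}$$

For $a\in\mathbb C$, taken real if $\zeta$ is real, define the *hidden motion*

$$u_a(t)=\operatorname{Re}\big(ae^{\zeta t}\big),\qquad x_a(t)=\operatorname{Re}\big(ae^{\zeta t}(\zeta I-A)^{-1}B\big).$$

It solves the plant equation with $Cx_a=0$. Adding it to the whole past of a run leaves $y$, $v$ and $R$ unchanged. The sum is again a run if it respects the tube. The next lemma turns repeated revisions of this kind into one actual run.

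**Lemma 1.** *Suppose that runs are given on $[0,t_j]$, with $0<t_1<t_2<\dots\to\infty$, and that any two differ by a hidden motion on their common interval. Then there is a run on $[0,\infty)$ with the same $v$ and $R$.*

*Proof.* Let the $j$th run differ from the first by the hidden motion with parameter $a_j$. Then $|u_{a_j}|\le2R$ almost everywhere on $[0,t_1]$. The real-linear map $a\mapsto u_a|_{[0,t_1]}$ is injective. Hence $(a_j)$ is bounded, and runs $j$ and $i$ differ by the parameter $a_j-a_i$. Along a convergent subsequence the runs converge uniformly on bounded intervals, with $y$ fixed. The tube constraint passes to the limit. ∎

Given a starting time $t_0$, define

$$\rho(t)=\inf_{t_0\le s\le t}e^{z(t-s)}R(s). \tag{13}$$

Then $0<\rho\le R$, and $e^{-zt}\rho$ is nonincreasing. The inequality $R(s)\ge e^{-\sigma(s-t)}R(t)$ for $s\ge t$ has two further consequences. First, $e^{\sigma t}\rho$ is nondecreasing, so $\rho$ is locally Lipschitz. Second, the right derivative of $\rho$ equals $z\rho$ wherever $\rho<R$.

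### 2) The adversary

Say that a run has *slack* $r$ at time $t$ if

$$|u(s)-v(s)|+re^{-z(t-s)}\le R(s)\quad\text{for almost all }s\in[0,t].$$

Suppose that $0<r(t)\le R(t)$ and that $e^{-zt}r(t)$ is nonincreasing. Slack $r(t)$ is then maintained by the input

$$u=v-(R-r)\frac vm,\qquad\text{for which}\qquad |u|\le\delta R+r,\quad\delta=\frac{1-\beta}{\beta}. \tag{14}$$

Slack can be traded for unstable state. With $a'=ae^{\zeta t}$,

$$\omega x_a(t)=\frac12\Big(\frac{a'}{\zeta-\lambda}+\frac{\overline{a'}}{\overline\zeta-\lambda}\Big).$$

Take $|a'|=r/2$, with its argument chosen to align the two terms. One of the hidden motions $\pm a$ then turns a run with slack $r$ into a run with slack $r/2$ and

$$|\xi(t)|\ge\kappa r,\qquad\kappa=\frac1{4|\zeta-\lambda|}. \tag{15}$$

Fix $\epsilon\in(0,1/2]$, to be chosen below. The construction proceeds in rounds. A round starts at a time $t_0$ at which the run has slack $R_0=R(t_0)$. This condition is vacuous at $t_0=0$.

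1. Apply (15), so that $|\xi(t_0)|\ge\kappa R_0$.
2. Use (14) with $r=\epsilon\rho$ until the first time $t_1$ at which $r^\sigma R^z\ge(2R_0)^{\sigma+z}$.
3. Use (14) with $r(t)=r(t_1)e^{z(t-t_1)}$ until the first time $t_2$ at which $r\ge R$. Start a new round at $t_2$.

When finite, these first times are attained by right-continuity. Since $R$ has no downward jumps, $r(t_2)=R(t_2)$, as the next round requires.

In step 3 the product $r^\sigma R^z$ is a constant multiple of $(e^{\sigma t}R)^z$, so it is nondecreasing. It follows that $R(t_2)\ge2R_0$. Also, $r/R$ starts this step at no more than $\epsilon$ and grows at an exponential rate of at most $\sigma+z$. Each round thus lasts at least $\ln(1/\epsilon)/(\sigma+z)$.

If there are infinitely many rounds, Lemma 1 gives a run with unbounded $R$. If some step 3 never ends, then $R>r\to\infty$. In both cases $v$ is unbounded, by (2).

### 3) The remaining case

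Suppose that some step 2 never ends. Shift time and rescale the signals so that $t_0=0$ and $R_0=1$. Put $N=2\epsilon^{-\sigma/(\sigma+z)}$. Then $\rho^\sigma R^z\le N^{\sigma+z}$ for all $t\ge0$. Since $\rho\le R$,

$$\rho\le N,\qquad R\le N^{1+\sigma/z}\rho^{-\sigma/z}.$$

Because $\sigma^2=pz$, the function

$$f=e^{-pt}\rho^{-\sigma/z}=(e^{\sigma t}\rho)^{-\sigma/z}$$

is nonincreasing, with $f(0)=1$. It satisfies $\dot f=-(p+\sigma)f$ almost everywhere on $\{\rho<R\}$. Its integral over that set is therefore at most $1/(p+\sigma)$. On the complement, $R=\rho\le N$. Hence

$$\int_0^\infty e^{-pt}R\,dt\le I_\epsilon:=\frac Np+\frac{N^{1+\sigma/z}}{p+\sigma}.$$

By (14), $\int_0^\infty e^{-pt}|u|\,dt\le\delta I_\epsilon+\epsilon N/p$.

Now $\epsilon N=2\epsilon^{z/(\sigma+z)}$ tends to zero with $\epsilon$. Choose $\epsilon$ so that $\epsilon N/p\le\kappa/4$. Then choose $\beta_0\in(0,1)$ so that $\delta I_\epsilon\le\kappa/4$ for all $\beta\ge\beta_0$. Both choices depend only on the plant. Equations (12) and (15) give $|\xi(t)|\ge\frac\kappa2e^{pt}$, so $x$ is unbounded. ∎

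## Appendix C: Proof of Theorem 2

The case $\sigma>\sqrt{pz}$ follows from Theorem 1(a). Put $k=z-p$ and $X=k\xi$, so that

$$\dot X=pX+ku. \tag{16}$$

Note that $\beta<1-p/z$ is equivalent to $p\beta<k(1-\beta)$.

### 1) An inequality for slowly fading signals

**Lemma 2.** *Let $0<p\le z$ and $\sigma=\sqrt{pz}$. Let $R:[0,\infty)\to(0,\infty)$ be bounded, with $e^{\sigma t}R$ nondecreasing. Define $\rho$ by (13) with $t_0=0$, and put*

$$U(t)=\int_0^\infty pe^{-ps}R(t+s)\,ds .$$

*Then $\sup_{t\ge0}\rho(t)/U(t)\ge1$.*

*Proof.* Suppose that $\rho<\vartheta U$ on $[0,\infty)$ for some $\vartheta\in(0,1)$. Extend $R$ by $R(t)=R(0)e^{-\sigma t}$ for $t<0$. This also extends $U$. Put $W=\max\{U,R\}$. We show that every $t\ge0$ has a predecessor at which $W$ is smaller by a fixed factor.

Fix $t\ge0$ and normalize so that $W(t)=1$. By assumption there is a time $s=t-\tau\in[0,t]$ with $R(s)\le\vartheta e^{-z\tau}$. For $0\le w\le\tau$, monotonicity gives $R(s+w)\le e^{\sigma(\tau-w)}$. Thus

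$$U(s)=\int_0^\tau pe^{-pw}R(s+w)\,dw+e^{-p\tau}U(t)\le\frac{pe^{\sigma\tau}+\sigma e^{-p\tau}}{p+\sigma}.$$

Put $l=z\tau/\sigma$ and $t'=s-l$. Then $\sigma l=z\tau$ and $pl=\sigma\tau$. For $0\le w\le l$ we have $R(t'+w)\le\vartheta e^{-\sigma w}$. Therefore

$$U(t')\le\frac{p\,(1-e^{-(\sigma+z)\tau})}{p+\sigma}+e^{-\sigma\tau}U(s)\le\frac{2p+\sigma e^{-(\sigma+p)\tau}-pe^{-(\sigma+z)\tau}}{p+\sigma}.$$

The last expression equals $1$ at $\tau=0$. It is nonincreasing in $\tau$, because $\sigma(\sigma+p)=p(\sigma+z)$ and $p\le z$. So $U(t')\le1$ and $R(t')\le\vartheta$.

Define $l_0>0$ by $e^{-\sigma l_0}=\sqrt\vartheta$, and let $t''=t'-l_0$. On $[t'',t']$ we have $R\le\sqrt\vartheta$. Undoing the normalization gives

$$W(t'')\le\gamma_0W(t),\qquad \gamma_0=\sqrt\vartheta+(1-\sqrt\vartheta)e^{-pl_0}<1. \tag{17}$$

Each step $t\mapsto t''$ goes back by at least $l_0$, and $W\ge R(0)$ at negative times. Iterating (17) shows that $W\ge R(0)$ everywhere.

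The steps also have bounded length. Let $R_{\max}=\sup_{t\ge0}R(t)$, which bounds $W$ on $[0,\infty)$. On $[s-l/2,s]$ we have $R\le R_{\max}e^{-z\tau/2}$. Since $U(s)\le R_{\max}$,

$$R(0)\le W(s-l/2)\le R_{\max}\big(e^{-z\tau/2}+e^{-\sigma\tau/2}\big).$$

This bounds $\tau$ independently of $t$, so $t-t''\le D$ for some constant $D$. Iterating (17) again yields $W(t)\ge R(0)\gamma_0^{-t/D}$, which contradicts boundedness. ∎

### 2) Instability for $\beta>1-p/z$

We keep the conventions of Appendix B and take $t_0=0$ in (13). Here

$$\theta:=\frac{k(1-\beta)}{p\beta}<1.$$

Fix $\gamma\in(\theta,1)$. A hidden motion adds the same signal $ae^{zt}$ to both $u$ and $X$.

We construct a run together with a sign $\varsigma\in\{\pm1\}$. Its *twin* at time $t$ is obtained by adding the hidden motion with input $s\mapsto-2\varsigma\rho(t)e^{z(s-t)}$. Start with $\varsigma=1$ and $X(0)=\rho(0)$, and apply $u=v+\varsigma R$.

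While $\varsigma$ is constant, the twin remains a run. On the interval already constructed, the new twin is a convex combination of the run and the old twin, because $e^{-zt}\rho$ is nonincreasing. On the newly added interval it respects the tube, because $\rho(t)e^{z(s-t)}\le R(s)$.

Put $Y=\varsigma X$. From (16) and $|v|\le m$,

$$\dot Y\ge pY-k(1-\beta)m=p(Y-\theta R). \tag{18}$$

Whenever $Y$ falls to $\gamma\rho$, exchange the run with its twin and reverse $\varsigma$. The old run becomes the new twin, and $Y$ jumps up to $(2-\gamma)\rho$. Thus $Y\ge\gamma\rho$ at all times.

The exchanges cannot accumulate. On each interval of length $h$, the signal $R$ is already determined and bounded, $\rho$ is Lipschitz and bounded away from zero, and $\dot Y\ge-pR$. So $Y-\gamma\rho$ needs a time bounded away from zero to fall from $2(1-\gamma)\rho$ to $0$.

If $R$ is unbounded, Lemma 1 gives a run with unbounded $v$. Otherwise, Lemma 2 gives a time at which $Y\ge\gamma\rho>\theta U$. Since $\dot U=p(U-R)$, (18) implies

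$$\frac d{dt}(Y-\theta U)\ge p(Y-\theta U),$$

and all jumps are upward. Hence $Y\to\infty$. As $\rho$ is bounded, the exchanges stop, and the final run has unbounded $x$.

### 3) Safety for $\beta<1-p/z$

Now let $\sigma>0$ be arbitrary. Realize the plant as (16) followed by $P_0$, whose input is $u-X$. This realization is minimal.

Apply (6) and (7) to $P_0$, with $\dot{\hat\eta}=Z\hat\eta+G\hat\chi$ for all $t\ge2h$. As before, $v=0$ and $\hat\eta=0$ before time $2h$. Put $\hat X=-\hat d$. The computation that gave (9) now gives

$$\hat X=X_h-d_h-H\tilde\eta+O(\nu),\qquad\dot{\tilde\eta}=Z\tilde\eta+O(\nu),$$

and this $Z$ is Hurwitz.

Choose $a_0$ with $\beta<a_0<k(1-\beta)/p$. Then choose $\epsilon\in(0,1/2)$ and $\alpha_0\in(0,\sigma]$ such that

$$(1-\epsilon)a_0>\beta+3\epsilon,\qquad(p+\alpha_0)a_0<k(1-\beta-\epsilon). \tag{19}$$

Solving (16) backward over $[t-2h,t]$ gives $|X_h-X|\le c_1h(|X|+m(t^-)+\nu)$, with $c_1$ independent of $h\le1$. Also $|d_h|\le\beta e^{2\sigma h}m(t^-)+\nu$. For small $h$, therefore,

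$$|\hat X-X|\le(\beta+\epsilon)m(t^-)+\epsilon|X|+\nu'(t), \tag{20}$$

where $\nu'(t)=c\,e^{-\alpha_1t}(|x(0)|+m_0)+c\nu$ for some $c\ge1$ and $\alpha_1>0$.

Choose $T$ with $\frac2\epsilon(1+2a_0)e^{-\alpha_0T}\le\frac12$, and put $t_j=2h+jT$. On $[t_j,t_{j+1})$ use

$$v=-\mu\operatorname{sat}\Big(\frac{\hat X}{\epsilon\mu}\Big),\qquad\mu(t)=\mu_je^{-\alpha_0(t-t_j)},\qquad\mu_j=\frac2\epsilon\big(m(t_j^-)+|\hat X(t_j)|\big).$$

Here $\operatorname{sat}$ clips to $[-1,1]$, and $v=0$ if $\mu_j=0$. This is a base controller with latency $h$. Since $\alpha_0\le\sigma$, we have $m\le\mu$ throughout the cycle. With $\nu_j=\nu'(t_j)$, inequality (20) gives

$$|X(t_j)|\le\epsilon\mu_j+2\nu_j. \tag{21}$$

*Case 1: $\nu_j<\epsilon\mu_je^{-\alpha_0T}$.* Then $\nu'\le\epsilon\mu$ during the cycle, and (21) gives $|X(t_j)|\le3\epsilon\mu_j<a_0\mu_j$. When $X/\mu$ is close to $a_0$, (19) and (20) give $\hat X>\epsilon\mu$. Hence $v=-\mu$, and

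$$\frac d{dt}\frac X\mu\le(p+\alpha_0)\frac X\mu-k(1-\beta-\epsilon)<0 .$$

The symmetric statement holds near $-a_0$. Thus $|X|\le a_0\mu$ throughout the cycle. At its end, (19) and (20) give $|\hat X|\le2a_0\mu_je^{-\alpha_0T}$. By the choice of $T$, $\mu_{j+1}\le\mu_j/2$.

*Case 2: $\nu_j\ge\epsilon\mu_je^{-\alpha_0T}$.* Then $\mu_j$ is at most a constant times $\nu_j$. By (21), (16) and (20), the same holds for $|X|+m$ during the cycle, and for $\mu_{j+1}$.

In both cases there is a fixed constant $c'$ such that

$$\mu_{j+1}\le\mu_j/2+c'\nu_j,\qquad |X|+m\le c'(\mu_j+\nu_j)\ \text{ on }[t_j,t_{j+1}).$$

Iteration gives a bound of the form (4) for $|X|+m$. The remaining states belong to the stable system $P_0$, driven by $u-X$, so they obey such a bound too. This proves (4) and completes the proof of (5). ∎
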